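# Off-Policy Evaluation from a Single Trajectory without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation estimates the value of one policy from data generated by another. We study it in tabular discounted Markov decision processes (MDPs), when the data are a single trajectory that runs until a budget is spent. Known finite-sample guarantees for such data either depend on a mixing time or lose a factor polynomial in the number of state-action pairs. We show that neither loss is necessary. For every MDP and every unknown stationary behavior policy, the error of the plug-in estimator is at most $(1+\epsilon)\hat\sigma\sqrt{2\iota}+O(\iota\hat\beta/\epsilon^2)$ with probability $1-\delta$. Here $\hat\sigma^2$ is the empirical efficient variance, $\hat\beta$ is an occupancy-weighted sum of inverse visit counts, and $\iota$ is $\ln(1/\delta)$ plus a doubly logarithmic term. The bound is computable from the data, and the behavior chain need not even be recurrent. We also prove that no interval can have this width when the behavior policy is allowed to depend on the history.

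## 1 Introduction

Off-policy evaluation (OPE) is a basic problem of reinforcement learning. Before a new policy is deployed, one wants a confidence interval for its value that uses only logged data. Work on the problem falls into two groups. The first identifies the asymptotic variance of the plug-in estimator and the efficiency bound [Mannor et al., 2007; Kallus and Uehara, 2022]. The second looks for guarantees at every sample size, for example by importance sampling [Thomas et al., 2015]. For the mean of one bounded i.i.d. sample, both aims can be met at once [Ming et al., 2026]. For MDPs, finite-sample bounds with the efficient leading term are known for independent episodes [Yin and Wang, 2020] and for a generative model [Khamaru et al., 2021].

Many logs, however, consist of one long trajectory. Mou et al. [2022] and Duan and Wainwright [2022] give instance-dependent bounds for this case. These involve the mixing time of the behavior chain, which is usually unknown and may exceed the length of the log. Martingale methods avoid mixing, but give wider intervals:

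- The computable bound of Duan et al. [2020] carries the square root of the dimension.
- The bounds of Madhow et al. [2023] add up the errors of the state-action pairs one by one.
- The width obtained by Feng et al. [2021] is governed by function-class norms rather than by the efficient variance.

The obstacle is that each visit count depends on the noise observed at all the pairs. It is therefore unclear whether the errors of different pairs cancel. For regression with general adaptive covariates, a dimension factor is unavoidable [Lattimore, 2023].

This leaves two questions. (i) Can one trajectory give an interval of the efficient width that is valid for every MDP, whatever its mixing time? (ii) What must be assumed about the behavior policy? We answer both for tabular MDPs, up to a doubly logarithmic term in the confidence factor.

*Algorithm*: The interval is centered at the ordinary plug-in estimate. Its half-width has two terms, both computed from the empirical MDP and the realized visit counts. It needs no knowledge of the behavior policy and no sample splitting.

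*Theoretical analysis*: We replay $k$ episodes of the target policy, drawing logged transitions without replacement, and consider the probability that all of them succeed. A symmetry of Markov trajectories bounds the mean of this probability in terms of the true value. Our main step is a lower bound on the same probability in terms of the plug-in value, which holds for every data set. It rests on an inequality showing how much the deletion of one transition can increase a Green function. We then show that history-dependent behavior can force every valid interval to be wider by a factor of order $K^{1/4}$, where $K$ is the number of actions.

Several ingredients are known. The symmetry is the last-exit argument for Euler tours [van Aardenne-Ehrenfest and de Bruijn, 1951; Whittle, 1955], which Zhou and Bruck [2012] used to extract random bits from a Markov chain. Glynn and Heidelberger [1990] used exchangeability to study simulations under a budget. Fonteneau et al. [2010] and Mandel et al. [2016] replayed logged transitions, and Grünewälder and Obermayer [2011] averaged over rearranged paths. For one i.i.d. sample, our statistic is a normalized elementary symmetric polynomial, as in the tail bounds of Schmidt et al. [1995]. To our knowledge, the lower bound on the replay probability and the resulting interval are new.

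## 2 Problem Formulation

An MDP has a finite state set $\mathcal S$ and a finite action set $\mathcal A$. We call $x=(s,a)$ a *pair*. Using pair $x$ produces an outcome $(r,c,s')$ with an unknown joint law $P_x$. It consists of a reward $r\in[0,1]$, a cost $c\ge0$ and a next state $s'$.

We are given a target policy $\pi$, an initial distribution $\nu$ and a discount $\gamma\in[0,1)$. Write $\nu^\pi(s,a)=\nu(s)\pi(a|s)$. The goal is a confidence interval for the normalized value
$$v=(1-\gamma)\,\mathbb E_{\nu,\pi}\sum_{t\ge0}\gamma^tr_t\in[0,1].$$

We describe the data by stacks. Each pair $x$ has a stack $O_{x,1},O_{x,2},\dots$ of outcomes with law $P_x$, and all these outcomes are independent. The trajectory starts at a state $s_1$. On its $j$-th visit to $s$ it takes action $\alpha_{s,j}$, and on its $i$-th use of $x$ it receives $O_{x,i}$. No entry is read twice, so this gives the usual law of a trajectory.

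We call the behavior policy *local* if $s_1$ and the array $(\alpha_{s,j})$ are jointly independent of the stacks. Every stationary Markov policy is local. So are mixtures of such policies, and the rule that takes the least tried action at each state.

Given a budget $B>0$, the trajectory stops after the first round $T$ at which its total cost is at least $B$. We assume $T<\infty$ almost surely. Unit costs give a trajectory of fixed length. Let $D_x$ be the set of rounds in which $x$ was used, and put $N_x=|D_x|$ and $N_x^+=\max\{N_x,1\}$. We call $e\in D_x$ a *record* of $x$, and write $r_e$ and $s'_e$ for its reward and next state.

The counts can be strongly correlated with the outcomes. They nevertheless have the following symmetry.

**Lemma 1.** *Fix $s_1$, the array $(\alpha_{s,j})$ and nonnegative integers $(n_x)$. The event $\{N_x=n_x\text{ for all }x\}$ is unchanged if the first $n_x-1$ entries of each stack $x$ with $n_x\ge1$ are permuted.*

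The reason is that, as long as the last exit from each state stays in place, the rearranged trajectory traverses the same transitions in a different order. The proof is in Appendix B.1.

## 3 The Plug-in Interval

Algorithm 1 evaluates $\pi$ in the empirical MDP. An unvisited pair is treated as terminal, with value $1/2$.

> **Algorithm 1: Plug-in interval**
>
> **Input:** the trajectory, $\delta\in(0,1)$, and a fixed $\eta\in(0,1/10]$.
>
> 1. If $N_x\ge1$, set $\hat P(x,(s,a))=\frac1{N_x}\sum_{e\in D_x}\mathbf 1\{s'_e=s\}\pi(a|s)$ and $\hat r(x)=\frac{1-\gamma}{N_x}\sum_{e\in D_x}r_e$. Otherwise set $\hat P(x,\cdot)=0$ and $\hat r(x)=1/2$.
> 2. Compute $\hat G=(I-\gamma\hat P)^{-1}$, $\hat Q=\hat G\hat r$, $\hat d=\nu^\pi\hat G$ and $\hat v=\nu^\pi\hat Q$.
> 3. For each record set $y_e=(1-\gamma)r_e+\gamma\sum_a\pi(a|s'_e)\hat Q(s'_e,a)$. For each pair set $V_x=\frac1{N_x^+}\sum_{e\in D_x}(y_e-\hat Q(x))^2$.
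> 4. Compute
> $$\hat\sigma^2=\sum_x\frac{\hat d(x)^2V_x}{N_x^+},\qquad \hat\beta=\sum_x\frac{\hat d(x)}{N_x^+},\qquad \iota=\ln\frac4\delta+2\ln\Big(2+\frac{\max\{0,\ln(1/\hat\beta)\}}{2\eta}\Big).$$
> 5. **Output** the interval with center $\hat v$ and half-width $(1-2\eta)^{-4}\hat\sigma\sqrt{2\iota}+81\,\iota\hat\beta/\eta^2$.

Only two linear systems have to be solved. All the numbers $\hat Q(x)$ and $y_e$ lie in $[0,1]$, and for a visited pair $\hat Q(x)$ is the average of $y_e$ over $D_x$. Since $\hat\beta\ge1/T$, we have $\iota=\ln(1/\delta)+O(\ln\ln T)$ for fixed $\eta$.

We will use the following form of the law of total variance for MDPs (cf. [Azar et al., 2013]). It is proved in Appendix B.2.

**Lemma 2.** *For every pair $x$, $\hat G(x,x)V_x\le1/4$. Moreover, $\hat\sigma^2\le\hat\beta/4$.*

## 4 Coverage Analysis

Our main result is that Algorithm 1 is valid at every budget. Throughout, let $\kappa=1/(1-2\eta)\le5/4$.

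**Theorem 3.** *For every MDP, every local behavior policy and every budget, with probability at least $1-\delta$,*
$$|\hat v-v|\le\kappa^4\,\hat\sigma\sqrt{2\iota}+\frac{81\,\iota\,\hat\beta}{\eta^2}.$$

For $\epsilon\in(0,1]$, the choice $\eta=\epsilon/16$ gives $\kappa^4\le1+\epsilon$. We prove the theorem in Section 4.1 and treat history-dependent behavior in Section 4.2.

### 4.1 Analysis for Local Behavior Policies

The proof has five steps. Only the first uses the law of the data. Steps 2 to 4 concern an arbitrary fixed data set.

***Step 1**: Define the replay statistic and bound its mean.*

*Mark* the last record of each visited pair. Give each pair a *pool* $A_x$, initially equal to $D_x$. The *replay* runs $k$ episodes in succession and never refills the pools.

Each episode starts at a pair drawn from $\nu^\pi$. At pair $x$, it draws a record $e$ uniformly from $A_x$ and deletes it. With probability $\gamma$ it then moves to $(s'_e,a)$, where $a\sim\pi(\cdot|s'_e)$. Otherwise it ends, and it *succeeds* with probability $(1+r_e)/2$. This last step replaces a bounded reward by a Bernoulli trial, as in [Agrawal and Goyal, 2012; Xia et al., 2015]. The whole replay *aborts* if it meets an empty pool or draws a marked record.

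Let $U_k$ be the probability, given the data, that the replay does not abort and all $k$ episodes succeed. Then
$$\mathbb E\,U_k\le\Big(\frac{1+v}2\Big)^k.\tag{1}$$
The idea is that, by Lemma 1, drawing unmarked records at random is equivalent on average to reading the stacks in order. The latter produces independent episodes of the true MDP. Details are in Appendix B.3.

***Step 2**: Change the measure.*

Put
$$w_e=\frac{1+y_e}2,\qquad W(x)=\frac{1+\hat Q(x)}2,\qquad W_0=\frac{1+\hat v}2.$$
These numbers lie in $[1/2,1]$. The *tilted replay* also runs $k$ episodes, with the following rules.

- An episode starts at $x$ with probability $\nu^\pi(x)W(x)/W_0$.
- At $x$, it draws $e\in A_x$ with probability proportional to $w_e$ and deletes it. Marks are ignored. If $A_x$ is empty, the episode ends.
- After drawing $e$, it moves to $(s'_e,a)$ with probability $\gamma\pi(a|s'_e)W(s'_e,a)/w_e$. It ends with the remaining probability $(1-\gamma)(1+r_e)/(2w_e)$.

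Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for its law and expectation. Number its steps $t=1,2,\dots$ across all episodes. Let $x_t$ and $e_t$ be the pair and the record of step $t$. Let $\bar w_t$ be the average of $w_e$ over the pool of $x_t$ just before the draw.

Consider a run that meets no empty pool and no marked record. Multiplying the probabilities of its steps gives
$$\frac{\Pr\{\text{the replay follows this run and all episodes succeed}\}}{\tilde{\mathbb P}\{\text{this run}\}}=W_0^k\,e^{-\mathcal L},\qquad \mathcal L=\sum_t\ln\frac{W(x_t)}{\bar w_t}.\tag{2}$$
If nothing were deleted, $\mathcal L$ would be zero. It remains to measure the effect of the deletions.

***Step 3**: Bound the number of visits of the tilted replay.*

For a family of pools $A$, the *frozen chain* follows one episode of the tilted replay without deleting records. Let $G_A(u,x)$ be its expected number of visits to $x$ when started at $u$, counting the initial position.

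For the full pools $D$, the transition matrix is $\gamma\hat P(u,x)W(x)/W(u)$. Hence $G_D(x,x)=\hat G(x,x)$. The expected number of visits to $x$ from the tilted initial distribution is
$$g(x)=\hat d(x)W(x)/W_0\le2\hat d(x).\tag{3}$$

For $e\in A_x$, let $b_e$ be $w_e$ times the probability that the frozen chain never returns to $x$ after drawing $e$. This is positive because $\gamma<1$. Define the *escape share* of $e$ by
$$p_e=\frac{b_e}{\sum_{e'\in A_x}b_{e'}}.$$

**Lemma 4.** *Let $A-e$ denote the pools after deleting $e$. Then $(1-p_e)\,G_{A-e}\le G_A$ entrywise.*

The proof is in Appendix B.4. The shares in a pool sum to one, so a typical deletion at $x$ costs a factor $1+O(1/N_x)$, however often the chain returns to $x$.

Let $p_t$ be the escape share of $e_t$ with respect to the pools at step $t$. Define the *load* of step $t$ as
$$\ell_t=\frac1{N_{x_t}^+}+p_t+\mathbf 1\{e_t\text{ is marked}\},$$
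where the last two terms are zero at an empty pool. A step is *active* if the total load of the earlier steps is at most $\eta$.

Let $\mathcal G$ be the event that the total load of all steps is at most $\eta$. On $\mathcal G$, every step is active and no marked record is drawn. No empty pool is met either, since that would make the terms $1/N^+_{x_t}$ add up to at least one.

Let $m_x$ be the number of active steps at $x$. From Lemma 4 we derive
$$\tilde{\mathbb E}\,m_x\le\kappa k\,g(x),\qquad \tilde{\mathbb E}\,m_x^2\le\kappa^2\big(k^2g(x)^2+2k\,g(x)\hat G(x,x)\big),\tag{4}$$
$$\tilde{\mathbb P}(\mathcal G)\ge1-10\kappa^2k\hat\beta/\eta.\tag{5}$$
The derivations are in Appendices B.5 and B.6.

***Step 4**: Bound $U_k$ from below.*

Put $\omega_x^2=V_x/(4W(x)^2)$, which is at most $V_x$. The tilt favors records with large $w_e$, so each draw at $x$ lowers the pool average by a relative amount of about $\omega_x^2/N_x$. Appendix B.7 makes this precise and proves
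$$\tilde{\mathbb E}[\mathcal L\mathbf 1_{\mathcal G}]\le\frac{\kappa^3}2\sum_x\frac{\omega_x^2\,\tilde{\mathbb E}m_x^2}{N_x^+}+\Big(\kappa+\frac{8\kappa^2}\eta\Big)\sum_x\frac{\tilde{\mathbb E}m_x}{N_x^+}.\tag{6}$$

Let $\theta=k/(1+\hat v)$. By (3), (4) and Lemma 2, the first sum in (6) is at most $\kappa^2(\theta^2\hat\sigma^2+k\hat\beta)$. The second sum is at most $2\kappa k\hat\beta$.

Suppose that $k\hat\beta\le\eta^2/16$. Then (5) gives $\tilde{\mathbb P}(\mathcal G)\ge1-\eta\ge1/\kappa$, and therefore
$$\tilde{\mathbb E}[\mathcal L\mid\mathcal G]\le\frac{\kappa^6\theta^2\hat\sigma^2}2+\Big(\frac{\kappa^6}2+2\kappa^3+\frac{16\kappa^4}\eta\Big)k\hat\beta\le\frac{\kappa^6\theta^2\hat\sigma^2}2+\frac14.$$
The last inequality holds because the bracket is at most $40/\eta$.

By (2) and Jensen's inequality,
$$U_k\ge W_0^k\,\tilde{\mathbb P}(\mathcal G)\exp\big(-\tilde{\mathbb E}[\mathcal L\mid\mathcal G]\big).$$
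Since $0.9\,e^{-1/4}>1/2$, every data set satisfies
$$U_k\ge\frac12\Big(\frac{1+\hat v}2\Big)^k\exp\Big(-\frac{\kappa^6\theta^2\hat\sigma^2}2\Big)\qquad\text{whenever }k\hat\beta\le\frac{\eta^2}{16}.\tag{7}$$

***Step 5**: Choose $k$.*

For $j\ge0$, let $k_j=\lceil\kappa^j\rceil$ and $\delta_j=\delta/(2(j+1)(j+2))$. By (1), Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$U_{k_j}\le\frac1{\delta_j}\Big(\frac{1+v}2\Big)^{k_j}\quad\text{for all }j.$$
On this event, combine (7) with $\ln\frac{1+\hat v}{1+v}\ge\frac{\hat v-v}{1+\hat v}$. Writing $\theta_j=k_j/(1+\hat v)$, we get
$$\hat v-v\le\frac{\ln(2/\delta_j)}{\theta_j}+\frac{\kappa^6\theta_j\hat\sigma^2}2\qquad\text{for all }j\text{ with }k_j\hat\beta\le\frac{\eta^2}{16}.\tag{8}$$

If $\hat\beta>\eta^2/32$, the bound in the theorem exceeds one and there is nothing to prove. Otherwise set
$$\theta^*=\min\Big\{\frac{\sqrt{2\iota}}{\kappa^3\hat\sigma},\ \frac{\eta^2}{64\hat\beta}\Big\},\qquad k^*=(1+\hat v)\theta^*,\qquad j=\max\{0,\lfloor\log_\kappa k^*\rfloor\}.$$
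Then $k^*/\kappa\le k_j\le k^*+1\le\eta^2/(16\hat\beta)$. So (8) applies, and $\theta^*/\kappa\le\theta_j\le\theta^*+1$. Also $j\le\ln(1/\hat\beta)/(2\eta)$ because $\ln\kappa\ge2\eta$, and hence $\ln(2/\delta_j)\le\iota$. It follows that
$$\hat v-v\le\frac{\kappa\iota}{\theta^*}+\frac{\kappa^6(\theta^*+1)\hat\sigma^2}2\le\kappa^4\hat\sigma\sqrt{2\iota}+\frac{64\kappa\iota\hat\beta}{\eta^2}+\frac{\kappa^6\hat\sigma^2}2.$$
By Lemma 2 the last term is at most $\hat\beta/2$, and $64\kappa\le80$. This proves one side of the theorem.

Replacing every reward $r$ by $1-r$ changes $(v,\hat v)$ to $(1-v,1-\hat v)$ and leaves $\hat\sigma$ and $\hat\beta$ unchanged. This gives the other side. ∎

**Remark 5.** Three consequences follow directly.

- *Generative model.* The symmetry of Lemma 1 is trivial for deterministic counts, so the theorem also holds for independent samples. With $n$ samples per pair, $\hat\beta=1/((1-\gamma)n)$. The interval is therefore informative once $n$ is a large enough multiple of $\iota/(1-\gamma)$.
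- *Policy selection.* For a finite class $\Pi$, run Algorithm 1 on each policy at level $\delta/|\Pi|$ and select the largest lower endpoint. With probability $1-\delta$, the loss against the best policy is at most the width of that policy's interval.
- *Reward-to-cost ratios.* Suppose that costs lie in $[0,1]$ and have positive value under $\pi$. Let $\rho$ be the ratio of the reward value to the cost value. The reward $(r+\rho(1-c))/(1+\rho)$ lies in $[0,1]$ and has value $\rho/(1+\rho)$. Keeping each candidate $\rho$ whose interval contains this number gives a $1-\delta$ confidence set.

### 4.2 Analysis for History-Dependent Behavior Policies

Martingale bounds remain valid when the behavior policy reacts to past outcomes. One might hope that a different estimator achieves the width of Theorem 3 in that generality. This is impossible.

**Theorem 6.** *Let $K\ge768^2$. Consider one state, actions $0,1,\dots,K$, unit costs, $B=K^3$, $\gamma=0$, and $\pi$ uniform on $\{1,\dots,K\}$. Suppose an interval computed from the trajectory has coverage at least $7/8$ for all reward laws and all history-dependent behavior policies. Then on some such instance, with probability at least $1/2$, its width is at least*
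$$\frac{K^{1/4}}{144}\,(\hat\sigma+\hat\beta).$$

In the construction, the behavior policy abandons about $\sqrt K$ actions early, according to their observed rewards. This biases the value, but the abandoned actions are too few for the selection to be detected from the others. The proof is in Appendix B.8.

## 5 Examples

We examine the two terms of Theorem 3 analytically.

- **Ergodic behavior.** Suppose costs are one and a stationary behavior policy induces an irreducible chain on pairs, with stationary law $\mu$. By the ergodic theorem, $\hat\beta=O(1/T)$ and $T\hat\sigma^2\to\sum_xd(x)^2V_x^\infty/\mu(x)$, where $d$ and $V^\infty$ are the population versions of $\hat d$ and $V$. This limit is the efficient asymptotic variance [Kallus and Uehara, 2022]. When it is positive, our interval is asymptotically the Wald interval with $\kappa^4\sqrt{2\iota}$ in place of the normal quantile.

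- **Many pairs.** Fix $\gamma$. Suppose $K$ pairs have equal occupancy, variances of constant order and counts of order $n$. Adding their errors one by one gives a width of order $n^{-1/2}$. Theorem 3 gives $O\big(\sqrt{\iota/(Kn)}+\iota/n\big)$. Up to logarithms, the gain is $\min\{\sqrt K,\sqrt n\}$, whether or not the counts are close to their expectations.

- **The plug-in estimator needs the term $\hat\beta$.** Take one action and states $1,\dots,K+1$, and start at state $1$. From state $i\le K$, move to $i+1$ with probability $p$, with reward and cost one. Otherwise stay, with reward and cost zero. Let $B=K$, $\gamma=0$ and $\nu$ be uniform on $\{1,\dots,K\}$. The counts are independent geometric variables, $v=p$, and $\hat v=\hat\beta=\frac1K\sum_i1/N_i$. As $K\to\infty$, we have $\hat\sigma\to0$ and $\hat\beta\to\frac p{1-p}\ln\frac1p$. For small $p$, the error is thus nearly equal to $\hat\beta$.

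## 6 Conclusion and Future Work

We have shown that one trajectory of an unknown stationary policy gives a finite-sample confidence interval whose leading term is the empirical efficient standard deviation. No mixing assumption is needed. The same width is unattainable under history-dependent behavior.

Several questions remain. (1) We do not know whether the doubly logarithmic term in $\iota$ is necessary. (2) The constant in front of $\hat\beta$ is large, and we have shown this term to be necessary only for the plug-in estimator. A debiased estimator may reduce it. (3) Lemma 1 relies on exact returns to the same state, so function approximation will require another argument.

## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
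- Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.
- Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv preprint, 2022.
- Y. Feng, Z. Tang, N. Zhang, and Q. Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. *ICLR*, 2021.
- R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.
- P. W. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. *Operations Research*, 1990.
- S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 2011.
- N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.
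- K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science*, 2021.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- S. Madhow, D. Qiao, M. Yin, and Y.-X. Wang. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv preprint, 2023.
- T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Science*, 2007.
- J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
- W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. *COLT*, 2022.
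- J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 1995.
- P. S. Thomas, G. Theocharous, and M. Ghavamzadeh. High-confidence off-policy evaluation. *AAAI*, 2015.
- T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 1951.
- P. Whittle. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B*, 1955.
- Y. Xia, H. Li, T. Qin, N. Yu, and T.-Y. Liu. Thompson sampling for budgeted multi-armed bandits. *IJCAI*, 2015.
- M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.
- H. Zhou and J. Bruck. Efficient generation of random bits from finite state Markov chains. *IEEE Transactions on Information Theory*, 2012.

## A Appendix: Standard Facts

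**Fact 1 (Doob's inequality).** If $(M_t)$ is a square-integrable martingale with $M_0=0$, then $\mathbb E\sup_tM_t^2\le4\sum_t\mathbb E(M_t-M_{t-1})^2$.

**Fact 2.** For discrete laws $P$ and $P'$, let $H^2=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Their total variation distance is at most $H$, and also at most $\sqrt{\mathrm{KL}(P\|P')/2}$. For product laws, $H^2$ is at most the sum of its values on the factors.

## B Appendix: Omitted Proofs

### B.1 Proof of Lemma 1

Suppose the original stacks give counts $(n_x)$. Let $s_1,\dots,s_T$ be the states at which actions are taken, and view each round as a directed edge to its next state. Each state has an ordered list of outgoing edges. Its last edge is the last used entry of some stack. The permutations therefore reorder each list while keeping its last edge in place.

Remove the edge of round $T$, which is last in the list of $s_T$. The remaining edges form a trail from $s_1$ to $s_T$. Start at $s_1$ and follow the reordered lists until the list of the current state is exhausted. This can happen only at $s_T$: at any other state, the walk would have entered more often than the original trail did. The unused edges thus have equal in-degree and out-degree at every state.

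Call a state *finished* if it has no unused outgoing edge. By the degree condition, it then has no unused incoming edge. The state $s_T$ is finished.

Take any other visited state $s$. In the original trajectory, its last edge leads to a state whose last visit among rounds $1,\dots,T$ is later than that of $s$. By downward induction on the time of the last visit, that state is finished. So the last edge of $s$ has been used, and hence its whole list has been used.

The new walk therefore uses the same $T-1$ edges and arrives at $s_T$. Costs are nonnegative and these edges cost less than $B$ in total, so it does not stop earlier. It then takes the edge of round $T$ and stops, with the same counts. The converse follows by applying the inverse permutations. ∎

### B.2 Proof of Lemma 2

Let $f(u)=u(1-u)$, which is concave and nonnegative on $[0,1]$. For a visited pair,
$$f(\hat Q(x))=V_x+\frac1{N_x}\sum_{e\in D_x}f(y_e)\ge V_x+\gamma\sum_{x'}\hat P(x,x')f(\hat Q(x')).$$
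For an unvisited pair, the rightmost expression is zero and the inequality is trivial. Multiplying by the nonnegative matrix $\hat G$ gives
$$\sum_{x'}\hat G(x,x')V_{x'}\le f(\hat Q(x))\le\frac14.$$
This proves the first claim. Averaging over $x\sim\nu^\pi$ gives $\sum_x\hat d(x)V_x\le1/4$. Since $\hat d(x)/N_x^+\le\hat\beta$ for every $x$, the second claim follows. ∎

### B.3 Derivation of inequality (1)

Condition on $s_1$ and $(\alpha_{s,j})$. By locality, this does not change the law of the stacks.

Define $U'_k$ like $U_k$, except that each draw is uniform among the remaining *unmarked* records, and the replay aborts if there are none. Every run counted by $U_k$ has at least as much probability under this rule, so $U_k\le U'_k$.

Now run $k$ episodes that read each stack in order from its beginning. Let $F(O)$ be the probability, given the stacks $O$, that all of them succeed. Let $F_n(O)\le F(O)$ be the probability that, in addition, they read at most $\max\{n_x-1,0\}$ entries of each stack $x$.

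On the event $\{N=n\}$, $U_k'$ is the average of $F_n$ over the permutations of Lemma 1. These permutations preserve both this event and the law of the stacks. Hence
$$\mathbb E\,U_k'=\sum_n\mathbb E\big[F_n(O)\mathbf 1\{N=n\}\big]\le\mathbb E\,F(O).$$
Reading the stacks in order generates $k$ independent episodes of the true MDP. Each succeeds with probability $\sum_{t\ge0}\gamma^t(1-\gamma)(1+\mathbb E_{\nu,\pi}r_t)/2=(1+v)/2$. ∎

### B.4 Proof of Lemma 4

Let $e\in A_x$. If $A_x=\{e\}$, then $p_e=1$ and the claim is trivial.

Otherwise fix a pair $z$. For $e'\in A_x$, let $h_{e'}$ be the expected number of visits to $z$ before the first return to $x$, when the frozen chain starts at $x$ and draws $e'$. The initial position is counted. Neither $h_{e'}$ nor $b_{e'}$ depends on the rest of the pool $A_x$. Conditioning on the first return gives
$$G_A(x,z)=\frac{\sum_{e'\in A_x}w_{e'}h_{e'}}{\sum_{e'\in A_x}b_{e'}}.$$
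Deleting $e$ does not increase the numerator, and it multiplies the denominator by $1-p_e$. This proves the claim when the chain starts at $x$.

For any other starting pair $u$, write $G_A(u,z)=a+a'G_A(x,z)$. Here $a$ is the expected number of visits to $z$ before reaching $x$, and $a'$ is the probability of reaching $x$. Both are nonnegative and neither depends on $A_x$, so the claim follows. ∎

### B.5 Derivation of inequality (4)

Let $A^t$ be the pools before step $t$. Let $\mathcal F_t$ be the history up to and including $x_t$, and put $\Lambda_t=\prod_{i<t}(1-p_i)$. Lemma 4 gives, entrywise,
$$\Lambda_{t+1}G_{A^{t+1}}\le\Lambda_tG_{A^t}\le G_D.$$
The transition at step $t$ is that of the frozen chain for $A^t$. Therefore
$$\Lambda_tG_{A^t}(x_t,x)\ge\Lambda_t\mathbf 1\{x_t=x\}+\tilde{\mathbb E}\big[\Lambda_{t+1}G_{A^{t+1}}(x_{t+1},x)\mathbf 1\{\text{the episode continues}\}\,\big|\,\mathcal F_t\big].$$

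Iterate this inequality, and note that $\Lambda_i\ge1-\eta\ge1/\kappa$ at every active step $i$. We obtain two bounds.

(a) Given $\mathcal F_t$, the expected number of active visits to $x$ from step $t$ to the end of the current episode is at most $\kappa G_D(x_t,x)$.

(b) Given all earlier episodes, the expected number of active visits to $x$ in a new episode is at most $\kappa g(x)$.

Summing (b) over the episodes gives the first part of (4).

For the second part, $m_x(m_x+1)/2$ counts the pairs $t\le t'$ of active visits to $x$. Suppose $t$ is such a visit in episode $j$. By (a) and (b), the conditional expected number of choices of $t'$ is at most $\kappa\hat G(x,x)+\kappa(k-j)g(x)$. Applying (b) to the number of choices of $t$ gives
$$\tilde{\mathbb E}\,\frac{m_x(m_x+1)}2\le\kappa^2g(x)\sum_{j=1}^k\big(\hat G(x,x)+(k-j)g(x)\big),$$
which implies the claim. ∎

### B.6 Derivation of inequality (5)

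Fix a visited pair $x$ and write $N=N_x$. For $e\in D_x$, put $\zeta_e=w_e/W(x)-1$. Then
$$\zeta_e\le1,\qquad\sum_{e\in D_x}\zeta_e=0,\qquad\sum_{e\in D_x}\zeta_e^2=N\omega_x^2.$$
Let $Z_j$ be the sum of $\zeta_e$ over the first $j$ records drawn at $x$.

Consider an active step at $x$ that follows $j$ earlier draws there. Each of those added at least $1/N$ to the load, so $j\le\eta N$. The pool is therefore nonempty, and
$$\sum_{e\in A_x}(1+\zeta_e)=N-j-Z_j\ge N-2j\ge N/\kappa.\tag{9}$$
Each record is thus drawn with probability at most $2\kappa/N$.

The escape shares sum to one, and at most one record is marked. Hence
$$\tilde{\mathbb E}[\ell_t\mid\mathcal F_t]\le\frac{1+4\kappa}N\le\frac{5\kappa}{N_x^+}.$$
The last bound also holds at an unvisited pair, where $\ell_t=1$.

If $\mathcal G$ fails, the total load of the active steps exceeds $\eta$. By Markov's inequality, (3) and (4),
$$1-\tilde{\mathbb P}(\mathcal G)\le\frac{5\kappa}\eta\sum_x\frac{\tilde{\mathbb E}m_x}{N_x^+}\le\frac{10\kappa^2k\hat\beta}\eta.\qquad∎$$

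### B.7 Derivation of inequality (6)

We keep the notation of B.6. Pairs that are unvisited or have $\omega_x=0$ contribute nothing to $\mathcal L$ on $\mathcal G$, so assume $\omega_x>0$. Consider an active step $t$ at $x$ that follows $j$ draws there. By (9),
$$\ln\frac{W(x)}{\bar w_t}=\ln\Big(1+\frac{Z_j}{N-j-Z_j}\Big)\le\frac{\kappa\max\{Z_j,0\}}N.\tag{10}$$
Moreover,
$$\tilde{\mathbb E}[\zeta_{e_t}\mid\mathcal F_t]=\frac{\sum_{e\in A_x}\zeta_e^2-Z_j}{N-j-Z_j},\qquad\tilde{\mathbb E}[\zeta_{e_t}^2\mid\mathcal F_t]\le2\kappa\omega_x^2.$$
In particular, the conditional mean is at most $\kappa\omega_x^2$ whenever $Z_j\ge0$.

Consider the martingale whose increments are $\zeta_{e_t}-\tilde{\mathbb E}[\zeta_{e_t}\mid\mathcal F_t]$ at active steps at $x$, and zero at other steps. Let $M^*$ be the supremum of its absolute value. By Fact 1,
$$\tilde{\mathbb E}(M^*)^2\le8\kappa\omega_x^2\,\tilde{\mathbb E}m_x.\tag{11}$$

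Suppose $j<m_x$ and $Z_j\ge0$. Let $i$ be the smallest index such that $Z_i,\dots,Z_j$ are all nonnegative. Either $i=0$ or $Z_{i-1}<0$, so $Z_i\le1$. Every increment from $Z_i$ to $Z_j$ starts at a nonnegative value. Hence
$$Z_j\le1+\kappa\omega_x^2j+2M^*.$$
Summing (10) over $j<m_x$, the contribution of $x$ to $\mathcal L$ on $\mathcal G$ is at most
$$\frac\kappa N\Big(m_x+\frac{\kappa\omega_x^2m_x^2}2+2m_xM^*\Big)\le\frac\kappa N\Big(m_x+\Big(\frac\kappa2+\eta\Big)\omega_x^2m_x^2+\frac{(M^*)^2}{\eta\omega_x^2}\Big).$$
The right side is nonnegative, so we may drop the indicator of $\mathcal G$. Take expectations, use (11) and $\kappa^2/2+\kappa\eta\le\kappa^3/2$, and sum over $x$. ∎

### B.8 Proof of Theorem 6

Put $\Delta=1/(6\sqrt K)$ and $f=1/(12\sqrt K)$. Draw independent uniform signs $\tau_1,\dots,\tau_K$. Action $i\ge1$ has Bernoulli rewards with mean $1/2+\tau_i\Delta$, and action $0$ has reward zero.

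Let $q_+$ and $q_-$ be the laws of $K$ rewards under the two signs. Their KL divergence is at most $16K\Delta^2$, so by Fact 2 their total variation distance is at most $1/2$. Let $u$ be the probability law proportional to $\min\{q_+,q_-\}$. Then $u\le2q_+$ and $u\le2q_-$.

We define two scenarios, indexed by $b\in\{+,-\}$. The behavior policy treats the actions $i=1,\dots,K$ in order.

1. It plays action $i$ for $K$ rounds and observes the reward vector $z$.
2. If $\tau_i=b$, it abandons the action with probability $fu(z)/q_b(z)\le2f$.
3. If the action is not abandoned, it is played until it has $K^2$ records.

All remaining rounds use action $0$. For each fixed $\tau$ and $b$, this is a history-dependent policy. The interval therefore has coverage at least $7/8$ in each scenario.

Augment the trajectory with the signs of the actions that were not abandoned. For one action in scenario $b$,

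- the outcome (abandoned, $z$) has probability $fu(z)/2$;
- the outcome (continued, $\tau_i$, $z$) has probability $\big(q_{\tau_i}(z)-fu(z)\mathbf 1\{\tau_i=b\}\big)/2$.

Given these outcomes, the rest of the trajectory has the same law in both scenarios. Since $(\sqrt q-\sqrt{q-a})^2\le a^2/q$ for $0\le a\le q$, one action contributes
$$H^2\le\sum_{\tau\in\{+,-\}}\sum_z\frac{f^2u(z)^2}{2q_\tau(z)}\le2f^2.$$
By Fact 2, the two laws of the augmented trajectory are within $f\sqrt{2K}<1/8$ in total variation.

Let $J$ be the number of abandoned actions. In scenario $\pm$, the true value is
$$v_\pm=\frac12+\frac\Delta K\Big(\sum_{i\text{ continued}}\tau_i\pm J\Big).$$
Both numbers are functions of the augmented trajectory. In scenario $+$, the interval therefore contains both with probability at least $1-\frac18-\frac18-\frac18=\frac58$.

The variable $J$ is binomial with mean $\sqrt K/24$. By Chebyshev's inequality, $\sqrt K/48\le J\le\sqrt K/16$ with probability at least $1-96/\sqrt K\ge7/8$. With probability at least $1/2$, both events occur. The width is then at least
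$$v_+-v_-=\frac{2\Delta J}K\ge\frac1{144K}.$$
On the same event, $\hat\sigma^2\le(J+1)/(4K^3)$ and $\hat\beta\le(J+1)/K^2$, so $\hat\sigma+\hat\beta\le K^{-5/4}$. The required inequality thus has probability at least $1/2$ on average over $\tau$, and hence for some fixed $\tau$. ∎
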